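# On the stable absence of duality gap in linear conic problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A. Shapiro and A. Nemirovski asked which closed convex cones $K$ have property (B): two dual linear conic problems over $K$ have equal values whenever both are feasible. C. Zălinescu showed that polyhedrality of the nontrivial faces of $K$ is neither necessary nor sufficient. We study the stable form of the question, in which (B) is required of all nondegenerate limits of linear images of $K$. Let $K\subset\mathbb R^n$, $n\ge4$, be pointed, with nonempty interior. For $K$ definable in an o-minimal structure, we prove that (B) is stable if and only if $K$ is polyhedral or its Hilbert geometry is Gromov hyperbolic. These are also exactly the definable cones whose regularized optimal values have uniformly bounded variation, and exactly those whose central paths can be followed in a wide neighbourhood by a number of segments independent of the data and of the accuracy. Without definability, we characterize the stability of (B) by a local polyhedrality condition on the limits.

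**Key words:** Linear conic problems, duality gap, Hilbert geometry, central path, o-minimal structures.

## 1 Introduction

Let $X:=\mathbb R^n$, with Euclidean norm $|\cdot|$, and let $K\subset X$ be a *regular* cone, that is, a pointed closed convex cone with nonempty interior. We order $X$ by $K$, and $X^*$ by the dual cone $K^+$. For $u^*\in K^+$ set $K_{u^*}:=K\cap\ker u^*$. A face is *nontrivial* if it differs from $\{0\}$ and $K$.

Following [17], we describe two feasible dual problems by *data* $(M,\bar x,\bar x^*)$, where $M\subset X$ is a linear subspace, $\bar x\in K$ and $\bar x^*\in K^+$:

(P) $\quad\min\ \langle x,\bar x^*\rangle\quad$ s.t. $\ x\in(\bar x+M)\cap K$,

(D) $\quad\max\ \langle\bar x,\bar x^*-x^*\rangle\quad$ s.t. $\ x^*\in(\bar x^*+M^\perp)\cap K^+$.

The *gap* of a feasible pair $(x,x^*)$ is the difference of its objective values:
$$\langle x,\bar x^*\rangle+\langle\bar x,x^*\rangle-\langle\bar x,\bar x^*\rangle=\langle x,x^*\rangle.\tag{1}$$
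The optimal values satisfy $0\le v_D\le v_P\le\langle\bar x,\bar x^*\rangle$. If one problem has a feasible point interior to its cone (Slater's condition), then $v_P=v_D$ and the other problem has a solution. The cone $K$ has *property* (B) if $v_P=v_D$ for all data. By (1), $K$ has (B) iff $K^+$ has (B).

The problem of describing these cones was raised in [14]. Property (B) holds if $K$ is polyhedral, if $n\le3$, or if all nontrivial faces of $K$ are rays [14, 17]. Shapiro conjectured that (B) is equivalent to the polyhedrality of the nontrivial faces, and Zălinescu [17] disproved both implications.

We ask when the good behaviour of linear programming persists *uniformly* over all problems on a cone. There are three natural ways to make this precise.

**Limits.** A regular cone $L$ is a *limit* of $K$ if $T_kK\to L$, in the Painlevé–Kuratowski sense, for some linear isomorphisms $T_k$ of $X$. The limits include $K$ and the shapes that $K$ approaches under ill-conditioned changes of variables. We say that (B) is *stable* for $K$ if every limit of $K$ has (B).

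**Regularization.** Take $e\in\operatorname{int}K$ and $e^*\in\operatorname{int}K^+$. For $s,t>0$, let $v(s,t)$ be the common value of the problems with data $(M,\bar x+se,\bar x^*+te^*)$. This function is studied in [15] for semidefinite problems. A duality gap makes it oscillate indefinitely as the tolerances $s,t$ decrease in a suitable way. We say that $K$ has *property* (V) if there is $\gamma$ such that
$$\sum_k|v(s_{k+1},t_{k+1})-v(s_k,t_k)|\le\gamma\,\langle\bar x+e,\bar x^*+e^*\rangle$$
for all data, all $e,e^*$, and all finite nonincreasing sequences $(s_k),(t_k)$ in $(0,1]$.

**Central paths.** For $\beta\ge1$, a feasible pair with positive gap is *$\beta$-central* if
$$\langle x,x^*\rangle\langle z,z^*\rangle\le\beta\,\langle z,x^*\rangle\langle x,z^*\rangle\qquad\forall z\in K,\ z^*\in K^+.\tag{2}$$
For $K=\mathbb R^n_+$ this is the usual wide neighbourhood $x_ix_i^*\ge\langle x,x^*\rangle/\beta$. For $0<\varepsilon<1$, consider the least number of segments of a polygonal line of $\beta$-central pairs leading from gap $1$ to gap $\varepsilon$ (it is $\infty$ if there is no such line). Let $N_K(\beta,\varepsilon)$ be its supremum over all data with $\bar x\in\operatorname{int}K$ and $\bar x^*\in\operatorname{int}K^+$.

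This is a conic version of the straight line complexity of Allamigeon, Dadush, Loho, Natura and Végh [1]. Continuing work of Vavasis and Ye [16], they bounded it for $\mathbb R^n_+$ in terms of $n$ alone. It is a geometric quantity, which disregards the cost of finding the segments.

Finally, we call $K$ *hyperbolic* if there is $\gamma$ such that
$$\langle x,x^*\rangle\le\gamma\max\{\langle x,y^*\rangle,\langle y,y^*\rangle,\langle y,x^*\rangle\}\tag{3}$$
for all unit vectors $x,y\in K$ and $x^*,y^*\in K^+$. By Proposition 4 and a theorem of Benoist [2], this means that the Hilbert metric on the interior of a base of $K$ is Gromov hyperbolic. Examples are the Lorentz cones and all cones whose base has a real analytic boundary [2]. The notion should not be confused with that of a hyperbolicity cone.

Below, *definable* means definable in an o-minimal expansion of the real field [4]. This covers semialgebraic cones, as well as cones described using real powers, exponentials and logarithms.

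**Theorem 1** *Let $K\subset\mathbb R^n$, $n\ge4$, be a definable regular cone. The following are equivalent:*

(a) *property* (B) *is stable for $K$;*

(b) *$K$ has property* (V);

(c) *$\sup_\varepsilon N_K(\beta,\varepsilon)<\infty$ for some $\beta$;*

(d) *$K$ is polyhedral or hyperbolic.*

*If these conditions fail, then for every $\beta\ge1$ there is $c>0$ such that $N_K(\beta,\varepsilon)\ge c\log\log(1/\varepsilon)$ for small $\varepsilon$. If moreover $K$ is semialgebraic, the lower bound can be replaced by $c\log(1/\varepsilon)$.*

The last order is exact for large $\beta$; see (6). For arbitrary regular cones we obtain a corrected form of Shapiro's conjecture. Say that $K$ has *property* (Π) if $K+\mathbb Ru$ is polyhedral whenever $u\neq0$ belongs to two different nontrivial exposed faces of $K$.

**Theorem 2** *Let $K\subset\mathbb R^n$, $n\ge4$, be a regular cone. Then* (B) *is stable for $K$ iff every limit of $K$ has* (Π). *In this case all nontrivial faces of $K$ and of $K^+$ are polyhedral.*

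We characterize (B) itself only for cones with a cocompact automorphism group (Corollary 11). Section 6 shows that (B) is weaker than its stable form, and that definability cannot be omitted from Theorem 1.

## 2 Limits of cones

We use standard facts on set convergence [12, Ch. 4 and Cor. 11.35]. A sequence of closed convex sets with a common point has a convergent subsequence. If closed convex cones $K_k$ converge to $L$, then $K_k^+\to L^+$, and each compact subset of $\operatorname{int}L$ eventually lies in $\operatorname{int}K_k$. If also $J_k\to J$ are linear maps and the range of $J$ meets $\operatorname{int}L$, then $J_k^{-1}(K_k)\to J^{-1}(L)$.

Thus the limits of $K^+$ are the duals of the limits of $K$. By a diagonal argument, a regular cone to which limits of $K$ converge is a limit of $K$. So the stability of (B) passes to the dual cone and to limits.

A *section* of a regular cone $L$ is a cone $C=J^{-1}(L)$, where $J$ is an injective linear map whose range meets $\operatorname{int}L$. It is regular, and $J^*$ maps $L^+$ onto $C^+$ and $\operatorname{int}L^+$ onto $\operatorname{int}C^+$ [11, Cor. 16.3.2, Th. 6.6]. Data $(M,\bar x,J^*\bar y^*)$ for $C$ therefore lift to data $(JM,J\bar x,\bar y^*)$ for $L$. A feasible pair $(Jx,y^*)$ for the latter gives a feasible pair $(x,J^*y^*)$ with the same gap, and (2) is preserved. Hence
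$$C\text{ has (B) if }L\text{ has (B)},\qquad N_C\le N_L.\tag{4}$$
We denote by $\mathcal S(K)$ the class of all sections of limits of $K$.

For $e\in\operatorname{int}K$ consider the norm $\|x\|_e:=\min\{\lambda\ge0\mid-\lambda e\le x\le\lambda e\}$. The dual norm of $x^*\in K^+$ is $\langle e,x^*\rangle$. Suppose that $K_k\to L$, with $L$ regular, and $e_k\to e\in\operatorname{int}L$. For large $k$, the cone $K_k$ contains a ball of fixed radius about $e_k$, and $K_k^+$ contains a fixed ball. So the norms defined by $(K_k,e_k)$ are uniformly equivalent to $|\cdot|$. This has the following consequence.

(U) If also $S_kK_k\to L'$ and $S_ke_k\to e'\in\operatorname{int}L'$, with $S_k$ isomorphisms and $L'$ regular, then $(S_k)$ and $(S_k^{-1})$ are bounded, and so $L'$ is isomorphic to $L$.

The next result goes back to Benzécri [3]. We prove it in the form we need.

**Proposition 3** (i) *Let $K_k\subset X$ be regular cones and $e_k\in\operatorname{int}K_k$. There are isomorphisms $T_k$ with $\|x\|_{e_k}\le|T_kx|\le\sqrt n\,\|x\|_{e_k}$. Along a subsequence, $T_kK_k$ converges to a regular cone $L$ and $T_ke_k\to e\in\operatorname{int}L$.*

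(ii) *If $C_k\in\mathcal S(K)$ converge to a regular cone $C$, then $C\in\mathcal S(K)$.*

(iii) *If $F$ is a nontrivial face of a limit $L$ of $K$, then $F\times\mathbb R_+\in\mathcal S(K)$.*

Proof. (i) John's ellipsoid theorem gives $T_k$. Pass to a subsequence with $T_kK_k\to L$ and $T_ke_k\to e$. The unit ball about $e$ lies in $L$. If $\pm d\in L$ and $\lambda>0$, then $e\pm\lambda d\in\operatorname{int}L$, so $T_ke_k\pm\lambda d\in T_kK_k$ for large $k$. Thus $\lambda|d|\le\sqrt n$ for every $\lambda$, and $d=0$.

(ii) Write $C_k=J_k^{-1}(L_k)$, take $c\in\operatorname{int}C$, and apply (i) to $L_k$ and $e_k:=J_kc$. The norm $\|J_k\cdot\|_{e_k}$ is the one defined by $(C_k,c)$. Hence a subsequence of $T_kJ_k$ converges to an injective map $J$ with $Jc\in\operatorname{int}L$, and $C=J^{-1}(L)$.

(iii) Take $e\in\operatorname{int}L$ and consider the sections
$$C_k:=\{(f,\tau)\in\operatorname{span}F\times\mathbb R\mid f+\tau e/k\in L\}.$$
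A nonzero element of $L^+$ vanishes on $F$, so $\tau\ge0$ on $C_k$. Therefore the $C_k$ decrease to $F\times\mathbb R_+$, and (ii) applies. □

**Proposition 4** *For a regular cone $K$ the following are equivalent:*

(i) *$K$ is hyperbolic;*

(ii) *$\mathbb R^3_+\notin\mathcal S(K)$;*

(iii) *the nontrivial faces of all limits of $K$ are rays;*

(iv) *there is $\eta\in(0,1]$ such that*
$$\max\{\langle x,y^*\rangle,\langle y,y^*\rangle,\langle y,x^*\rangle\}\ge\eta\min\{1,\langle x,x^*\rangle\}\tag{5}$$
*whenever $e\in\operatorname{int}K$, $x,y\in K$ and $e^*,x^*,y^*\in K^+$ satisfy*
$$\langle y,e^*\rangle=\langle e,y^*\rangle=1,\qquad\max\{\langle e,e^*\rangle,\langle x,e^*\rangle,\langle e,x^*\rangle\}\le1.$$

The equivalence of (iii) with Gromov hyperbolicity is due to Benoist [2]. Our proofs do not use it.

Proof. (i)⇒(ii). If $\mathbb R^3_+$ is a section of $L=\lim T_kK$, there are $u_i\in L$ and $u_j^*\in L^+$ with $\langle u_i,u_j^*\rangle=\delta_{ij}$ for $1\le i,j\le3$. Approximate them in $T_kK$ and its dual, transport the approximations back to $K$ and $K^+$, and normalize. We obtain unit vectors $x_i\in K$, $x_j^*\in K^+$ and numbers $r_i,c_j>0$, all depending on $k$, with
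$$\langle x_i,x_j^*\rangle=r_ic_j(\delta_{ij}+o(1)).$$
Choose $j$ with $r_j$ minimal, and call the other indices $i,l$, where $c_l\le c_i$. Then $(x,y,x^*,y^*):=(x_i,x_j,x_i^*,x_l^*)$ violates (3) for large $k$.

(ii)⇒(iii). If $\dim F\ge2$, then $\mathbb R^3_+$ is a section of $F\times\mathbb R_+$. Apply Proposition 3(iii).

(iii)⇒(iv). Suppose that (5) fails with $\eta=1/k$ for every $k$. We omit the index $k$. Shrinking $x$ if necessary, we have $\delta:=\langle x,x^*\rangle\in(0,1]$, while the left side of (5) is less than $\delta/k$.

Put $a:=x+y+\delta e$. Then $\|x\|_a\le1$, and $1/3\le\|y\|_a\le1$ because $\langle a,e^*\rangle\le3$. The dual norms of $x^*/\delta$ and $y^*/\delta$ lie in $[1,3]$. Proposition 3(i), applied at the points $a$, gives a limit $L$ and nonzero vectors $u,w\in L$, $u^*,w^*\in L^+$ with
$$\langle u,u^*\rangle=1,\qquad\langle u,w^*\rangle=\langle w,w^*\rangle=\langle w,u^*\rangle=0.$$
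So $u,w$ are independent elements of the nontrivial face $L_{w^*}$, a contradiction.

(iv)⇒(i). Fix interior points $e,e^*$ with $\langle e,e^*\rangle=1$, and apply (5) on the compact bases of $K$ and $K^+$ that they define. □

## 3 Sufficient conditions for the uniform estimates

In this section $K$ is any regular cone. Set
$$\bar x_s:=\bar x+se,\qquad\bar x_t^*:=\bar x^*+te^*,\qquad m(s,t):=\langle\bar x_s,\bar x_t^*\rangle.$$
Then $0\le v\le m$. The number $v(s,t)$ is the minimum of $\langle\cdot,\bar x_t^*\rangle$ on a subset of $K$ independent of $t$, so $v$ is nondecreasing in $t$. Likewise, $(m-v)(s,t)$ is the minimum of $\langle\bar x_s,\cdot\rangle$ on a subset of $K^+$ independent of $s$, so $m-v$ is nondecreasing in $s$.

**Proposition 5** *If $K$ has* (V), *then* (B) *is stable for $K$.*

Proof. Fix $t>0$. Interchanging infima in the description of $m-v$ shows that, as $s\downarrow0$, $v(s,t)$ tends to the dual value for $(M,\bar x,\bar x_t^*)$. By Slater's condition this is also the primal value, which decreases to $v_P$ as $t\downarrow0$. By symmetry, the other iterated limit of $v$ is $v_D$. Hence there are decreasing sequences along which $v$ is alternately close to $v_P$ and to $v_D$. So (V) implies (B).

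Now let $K_k:=T_kK\to L$ with $L$ regular. All $K_k$ have (V) with the same constant. Given data and $e,e^*$ for $L$, keep $M,e,e^*$ and approximate $\bar x,\bar x^*$ by points of $K_k,K_k^+$. For fixed $s,t>0$, any interior feasible pair of the regularized problems over $L$ gives, after a translation tending to zero, a feasible pair over $K_k$ for large $k$. Such pairs have arbitrarily small gaps, so the regularized values converge. Thus $L$ has (V), and hence (B). □

**Proposition 6** *Polyhedral cones and hyperbolic cones have* (V).

Proof. Join the points $(s_k,t_k)$ by segments. We bound the variation of $v$ along the resulting monotone path.

Let $K$ be polyhedral. For each face $F$ consider the intervals
$$I_F:=\{s\mid(\bar x_s+M)\cap F\ne\emptyset\},\qquad I_F':=\{t\mid(\bar x_t^*+M^\perp)\cap K^+\cap F^\perp\ne\emptyset\},$$
which are closed in $(0,1]$. By linear programming duality, the rectangles $I_F\times I_F'$ cover $(0,1]^2$. Points $y_s,y_t^*$ of the two intersections form a pair with gap zero, so
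$$v(s,t)=\langle y_s,\bar x_t^*\rangle=\langle\bar x_s,\bar x_t^*-y_t^*\rangle.$$
Thus on each rectangle $v$ is affine in each variable, with values in $[0,m(1,1)]$. The path meets the rectangle in a closed subarc, possibly empty, on which the variation is at most $2m(1,1)$. Summing over $F$ gives (V).

Let $K$ be hyperbolic. Cut the path whenever $m$ has been halved. It suffices to bound the variation on each piece by a constant times the initial value of $m$ on that piece. After scaling $\bar x^*$ and $e^*$, the piece lies in a rectangle $R=[\sigma_0,\sigma_1]\times[\tau_0,\tau_1]$ with $m(\sigma_1,\tau_1)=1$ and $m(\sigma_0,\tau_0)\ge1/2$.

Let $y$ be a primal solution at some point of $R$, and $y^*$ a dual solution at a possibly different point of $R$. Put $\alpha:=\langle y,\bar x^*_{\tau_1}\rangle$ and $\alpha^*:=\langle\bar x_{\sigma_1},y^*\rangle$. Optimality and (1) give
$$\langle y,\bar x^*_{\tau_0}\rangle\le1,\qquad\langle\bar x_{\sigma_0},y^*\rangle\le1,\qquad\langle y,y^*\rangle\le\alpha+\alpha^*.$$
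If $\alpha,\alpha^*>0$, apply (5) with $(\bar x_{\sigma_1},\bar x_{\sigma_0},y/\alpha)$ in place of $(e,x,y)$ and $(\bar x^*_{\tau_1},\bar x^*_{\tau_0},y^*/\alpha^*)$ in place of $(e^*,x^*,y^*)$. We get $1/\alpha+1/\alpha^*\ge\eta/2$. So in all cases $\min\{\alpha,\alpha^*\}\le4/\eta$.

The two solutions were chosen independently. Hence either $\alpha\le4/\eta$ for all primal solutions on $R$, or $\alpha^*\le4/\eta$ for all dual solutions on $R$. In the first case, if $y$ is optimal at $(s,t)$ and $t\le t'\le\tau_1$, then
$$v(s,t')-v(s,t)\le(t'-t)\langle y,e^*\rangle\le\frac{4(t'-t)}{\eta\tau_1}.$$
So $m-v+4t/(\eta\tau_1)$ is nondecreasing in both variables on $R$. In the second case, symmetrically, the same is true of $v+4s/(\eta\sigma_1)$. Either way, $v$ is a difference of two nondecreasing functions with values in $[0,1+4/\eta]$. Its variation on the piece is at most $2+8/\eta$. □

We recall some facts from [10, Chs. 2–4]. Every regular cone has a logarithmically homogeneous self-concordant barrier $f$, with some parameter $\nu\ge1$. For interior data, its central path is a continuous curve of feasible pairs $(x_\mu,x_\mu^*)$, $\mu>0$, with gap $\mu$ and $x_\mu^*=-(\mu/\nu)f'(x_\mu)$. The Dikin ellipsoid at $x$ lies in $K$, and the Hessian norm at $x$ of $z\in K$ is at most $\langle z,-f'(x)\rangle$. Hence $\langle z,z^*\rangle\le\langle z,-f'(x)\rangle\langle x,z^*\rangle$ for $z^*\in K^+$, and so the central path is $\nu$-central.

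Every point of a segment in $K\times K^+$ dominates one half of one of its endpoints. Joining central pairs whose gaps have ratio at most $2$, we get from (2)
$$N_K(8\nu,\varepsilon)\le\lceil\log_2(1/\varepsilon)\rceil.\tag{6}$$
The first part of the next result is known for $\mathbb R^n_+$ [1].

**Proposition 7** *If $K$ is polyhedral, then $\sup_\varepsilon N_K(\beta,\varepsilon)<\infty$ for some $\beta$. If $K$ is hyperbolic, then $N_K(2\nu^2/\eta,\varepsilon)\le2$ for every $\varepsilon$.*

Proof. Let $K$ be polyhedral. The feasible pairs form a pointed polyhedron with at most $q$ faces, where $q$ depends only on $K$. By (1), the gap is affine on it and has compact sublevel sets. Cut $[\varepsilon,1]$ at the gaps of the vertices.

Inside each resulting interval, the level set of gap $\mu$ is the convex hull of at most $q$ points, which lie on edges and depend affinely on $\mu$. Their barycentre dominates $(x_\mu,x_\mu^*)/q$, so it traces a segment whose closure is $q^2\nu$-central. Consecutive segments can be joined at constant gap by $4q^2\nu$-central segments. This uses at most $2q+1$ segments.

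Let $K$ be hyperbolic, put $\beta:=2\nu^2/\eta$, and take an optimal pair $(u,u^*)$. Set
$$a(\mu):=\langle u,x_\mu^*\rangle/\mu,\qquad b(\mu):=\langle x_\mu,u^*\rangle/\mu,\qquad\rho:=\min\{a,b\}.$$
Since $\langle x_\mu-u,x_\mu^*-u^*\rangle=0=\langle u,u^*\rangle$, we have $a+b=1$.

Suppose that $\rho(\mu)\le1/(2\nu)$, say $b\le1/(2\nu)$. By (2), $u^*\le\nu b\,x_\mu^*\le x_\mu^*/2$. For $\tau\ge0$, the point $y^*:=x_\mu^*+\tau(x_\mu^*-u^*)$ therefore satisfies
$$\tfrac12(1+\tau)x_\mu^*\le y^*\le(1+\tau)x_\mu^*.$$
So $(x_\mu,y^*)$ is feasible and $2\nu$-central, with gap $\mu(1+\tau a)$. Thus one $\beta$-central segment leads from $(x_\mu,x_\mu^*)$ to any larger gap.

Suppose that $\rho(\mu)\ge1/(2\nu)$. Take $z\in K$ and $z^*\in K^+$ with $\langle z,x_\mu^*\rangle=\mu$ and $\langle x_\mu,z^*\rangle=1$. Then $\langle z,z^*\rangle\le\nu$. Applying (5) to the triples $(x_\mu,z,u/a)$ and $(x_\mu^*/\mu,z^*,u^*/(b\mu))$ gives
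$$\max\{\langle z,u^*\rangle/\mu,\ \langle u,z^*\rangle\}\ge\theta:=\langle z,z^*\rangle/\beta,\qquad\theta\le1.$$
For $0<\tau\le1$, the pair $(x,x^*):=\tau(x_\mu,x_\mu^*)+(1-\tau)(u,u^*)$ has gap $\tau\mu$. Both numbers $\langle z,x^*\rangle/\mu$ and $\langle x,z^*\rangle$ are at least $\tau$, and one of them is at least $\theta$. Their product is at least $\tau\theta$, which is (2). Thus one $\beta$-central segment leads from $(x_\mu,x_\mu^*)$ to any smaller positive gap.

If $\rho(\varepsilon)\le1/(2\nu)$ or $\rho(1)\ge1/(2\nu)$, one segment suffices. Otherwise $\rho(\mu)=1/(2\nu)$ for some $\mu\in(\varepsilon,1)$, and we use both constructions at this $\mu$. □

**Proposition 8** *If $C\in\mathcal S(K)$, then $N_{C^+}=N_C\le N_K$.*

Proof. The equality holds by symmetry. In view of (4), it remains to treat a limit $L=\lim T_kK$, assuming $N:=N_K(\beta,\varepsilon)<\infty$. Interior data for $L$ are interior data for $T_kK$ when $k$ is large. Take $\beta$-central lines with at most $N$ segments for these data, truncated so that all gaps lie in $[\varepsilon,1]$. By (1), their vertices are bounded uniformly in $k$. A subsequence converges, and feasibility and (2) pass to the limit. □

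## 4 Relations between the faces of cones and the stability of (B)

**Proposition 9** *A regular cone with property* (Π) *has* (B).

Proof. Suppose that $v_P>v_D$. Then $\langle\bar x,\bar x^*\rangle>0$, and both Slater conditions fail. Separation gives nonzero $u\in M\cap K$ and $u^*\in M^\perp\cap K^+$ with $\langle u,\bar x^*\rangle=\langle\bar x,u^*\rangle=0$. The faces $K_{u^*}$ and $K_{\bar x^*}$ both contain $u$, and only the first contains $\bar x$. Hence $K+\mathbb Ru$ is polyhedral.

Linear programming duality over this cone gives a feasible pair $(x+\lambda u,x^*)$ of gap zero, with $x\in K$ and $x^*\in K^+\cap u^\perp$. Then $(x,x^*)$ is feasible over $K$ and has gap zero, a contradiction. □

The conclusion of the next result is close to the tangential exposure of Roshchina and Tunçel [13].

**Proposition 10** *Let $K$ be a regular cone with* (B), *and let $u^*,\bar x^*\in K^+$ vanish at $u\in K$. If $K_{u^*}$ is polyhedral and is not contained in $\ker\bar x^*$, then*
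$$\operatorname{cl}(K+\mathbb Ru)\cap\ker u^*=K_{u^*}+\mathbb Ru.$$

Proof. The inclusion $\supset$ is clear. Suppose that $d$ belongs to the left side but not to the closed cone $Q:=K_{u^*}+\mathbb Ru$. Choose $\bar x\in K_{u^*}$ with $\langle\bar x,\bar x^*\rangle>\langle d,\bar x^*\rangle$, and put $M:=\operatorname{span}\{u,d-\bar x\}$.

If $\bar x+\tau(d-\bar x)+\lambda u$ is feasible, it lies in $K_{u^*}$, so $\bar x+\tau(d-\bar x)\in Q$. The numbers $\tau$ satisfying the last condition form a closed interval containing $0$ but not $1$. Hence $v_P>\langle d,\bar x^*\rangle$.

A dual feasible $x^*$ vanishes at $u$, so $\langle d,x^*\rangle\ge0$. Therefore
$$\langle\bar x,\bar x^*-x^*\rangle=\langle d,\bar x^*-x^*\rangle\le\langle d,\bar x^*\rangle.$$
Thus $v_D<v_P$, a contradiction. □

**Proof of Theorem 2.** Sufficiency follows from Proposition 9. Assume that (B) is stable for $K$.

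Suppose that $K$ has a nonpolyhedral nontrivial face $F$. By Mirkil's theorem [8], a closed convex cone all of whose two-dimensional projections are closed is polyhedral. So $\pi(F)$ is not closed for some linear map $\pi=(\pi_1,\pi_2):\operatorname{span}F\to\mathbb R^2$. We may choose coordinates so that $\pi_2\ge0$ on $F$ and $(1,0)\in\operatorname{cl}\pi(F)\setminus\pi(F)$. Consider the problem
$$\min\ \tau\quad\text{s.t.}\quad\pi_1(f)+\tau=1,\quad\pi_2(f)=0,\quad(f,\tau)\in F\times\mathbb R_+.$$
Its value is $1$. The dual maximizes $\sigma$ subject to $\sigma\le1$ and $\lambda\pi_2-\sigma\pi_1\ge0$ on $F$ for some $\lambda$, and has value $0$. This contradicts Proposition 3(iii) and (4). So all nontrivial faces of $K$, and likewise of $K^+$, are polyhedral.

Since stability passes to limits, it remains to prove (Π) for $K$. Let $u\ne0$ lie in nontrivial exposed faces $K_{u^*}\not\subset K_{\bar x^*}$. If $u'$ generates an extreme ray of the smallest face containing $u$, then $u'$ lies in the same two faces, and $K+\mathbb Ru=(K+\mathbb Ru')+\mathbb Ru$. So we may assume that $u$ generates an extreme ray.

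The cone $T:=\operatorname{cl}(K+\mathbb Ru)$ is polyhedral, because its dual is the nontrivial face $K^+\cap u^\perp$. By Proposition 10, $T\cap\ker u^*=K_{u^*}+\mathbb Ru$. The left side contains the lineality space of $T$. The lineality space of the right side is $\mathbb Ru$, since $u$ is extreme. Hence $T/\mathbb Ru$ is a pointed polyhedral cone of dimension $n-1\ge3$, and some element of $T^+$ is positive on $T\setminus\mathbb Ru$.

Use this element as $\bar x^*$ in Proposition 10. It follows that every facet of $T$ which meets $(K+\mathbb Ru)\setminus\mathbb Ru$ is contained in $K+\mathbb Ru$. A facet containing $K_{u^*}$ is of this kind. Adjacent facets share a face of dimension $n-2\ge2$, so the property passes from a facet to its neighbours. The adjacency graph of the facets is connected, and $T$ is their convex hull. Therefore $K+\mathbb Ru=T$. □

**Corollary 11** *Let $K\subset\mathbb R^n$, $n\ge4$, be regular. Assume that $\operatorname{int}K$ is covered by the images of one compact subset of $\operatorname{int}K$ under the automorphisms of $K$. Then $K$ has* (B) *iff it is polyhedral or hyperbolic.*

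Proof. Sufficiency follows from Propositions 5 and 6. If $T_kK\to L$ with $L$ regular and $e\in\operatorname{int}L$, we can compose $T_k$ with automorphisms so that $T_k^{-1}e$ stays in a compact subset of $\operatorname{int}K$. By (U), every limit is isomorphic to $K$. So (B) implies stable (B).

If $K$ has (B) and is not hyperbolic, then $\mathbb R^3_+$ is a section of $K$. Extending its coordinate functionals, we find $u\ne0$ in two different nontrivial exposed faces. Then $K+\mathbb Ru\ne X$ is polyhedral, so $K$ has a face $F$ of dimension $n-1$. This face is polyhedral, and $F\times\mathbb R_+$ is isomorphic to a limit of $K$, hence to $K$. □

## 5 The case of definable cones

We use two groups of results on o-minimal structures.

(O1) The members of a definable family have a bounded number of connected components. A definable function of one variable is piecewise monotone and piecewise $C^r$ for any fixed $r$, with the number of pieces bounded in definable families. In particular, it has one-sided limits in $[-\infty,\infty]$. See [4].

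(O2) A Hausdorff limit of compact sets from a definable family is definable in the same structure. This is a consequence of a theorem of Marker and Steinhorn; see [6]. Applied to the intersections of the cones $TK$ with the unit ball, it shows that all members of $\mathcal S(K)$ are definable when $K$ is.

For a nonempty closed convex set $D$, put $\widehat D:=\operatorname{cl}\mathbb R_+(D\times\{1\})$. This cone is regular if $D$ has interior points and contains no line. Moreover, $D_k\to D$ implies $\widehat D_k\to\widehat D$ [12, Th. 4.25]. For a proper lsc convex function $\psi$ on $\mathbb R$, put $E(\psi):=\widehat{\operatorname{epi}\psi}$. By the definition of the conjugate, $E(\psi)^+$ is isomorphic to $E(\psi^*)$.

Define functions with domain $[0,\infty)$ by $\varphi_p(x):=x^p$ for $p>1$ and $\varphi_1(x):=x\log x$, and set $G_p:=E(\varphi_p)$. With $x_+:=\max\{x,0\}$, conjugation gives
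$$E(\exp)\cong G_1^+,\qquad E(x_+^p)\cong G_{p/(p-1)}^+\quad(p>1).\tag{7}$$
These cones will be obtained by the following rescaling.

**Proposition 12** *Let $D_k\subset\mathbb R^2$ be compact convex sets with $\widehat D_k\in\mathcal S(K)$, and put $f_k(x):=\inf\{y\mid(x,y)\in D_k\}$. Take $x_k,h_k$ with $\lambda_k:=h_k^2f_k''(x_k)>0$. Set*
$$D_k':=\{(x,y)\mid(x_k+h_kx,\ f_k(x_k)+h_kf_k'(x_k)x+\lambda_ky)\in D_k\},$$
*and let $\psi_k$ describe the lower boundary of $D'_k$, so that $\psi_k''(x)=f_k''(x_k+h_kx)/f_k''(x_k)$. Assume that*

(i) *$\psi_k''$ converges locally uniformly, on an open interval $I\ni0$, to a positive continuous function $g$;*

(ii) *the length $\ell_k$ of the vertical chord of $D_k$ over $x_k$ satisfies $\ell_k/\lambda_k\to\infty$.*

*Then a subsequence of $(D_k')$ converges to the epigraph of a function $\psi$ with $\psi(0)=\psi'(0)=0$ and $\psi''=g$ on $I$. Moreover, $E(\psi)\in\mathcal S(K)$.*

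Proof. The set $D_k'$ lies in $\{y\ge0\}$ and contains $\{0\}\times[0,\ell_k/\lambda_k]$. A subsequential limit is therefore the epigraph of a nonnegative lsc convex function $\psi$. Since $\psi_k(0)=\psi_k'(0)=0$, (i) gives the stated form of $\psi$ on $I$. The epigraph has interior points, and it contains no line because $\psi$ is nonnegative and not constant. Proposition 3(ii) applies. □

The next result is the main step towards Theorem 1.

**Proposition 13** *Let $K\subset\mathbb R^n$, $n\ge4$, be a definable regular cone which is neither polyhedral nor hyperbolic. Then $\mathcal S(K)$ contains $G_p$ or $G_p^+$ for some $p\in[1,\infty)$.*

Proof. *Step 1: some sequence of nonpolyhedral three-dimensional sections of $K$ converges to a regular polyhedral cone.*

The injective linear maps $J:\mathbb R^3\to X$ with $J(0,0,1)\in\operatorname{int}K$ form a connected set $\mathcal J$, on which $J^{-1}(K)$ varies continuously. Let $Z$ consist of those $J$ for which $J^{-1}(K)$ is polyhedral. By (O1), these polyhedral cones have a bounded number of extreme rays, so $Z$ is closed in $\mathcal J$.

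By Klee's theorem [5, Section 4], a convex body is a polytope if all its plane sections through an interior point are polygons. Hence $Z\ne\mathcal J$. If $Z\ne\emptyset$, then $Z$ is not open, which gives the sequence. If $Z=\emptyset$, use Proposition 4 to write $\mathbb R^3_+=\lim J^{-1}(T_kK)$.

*Step 2: either $G_1^+\in\mathcal S(K)$, or $\widehat D\in\mathcal S(K)$ for a planar convex body $D$ which is not a polygon and whose boundary has a segment or a corner.*

In suitable coordinates, the sections from Step 1 are cones $\widehat D_k$, where the $D_k$ are uniformly bounded members of one definable family. They converge to a polygon which lies in $\{y\ge0\}$ and contains $[-2,2]\times[0,2]$. If some $D_k$ has a boundary segment, we are done. Otherwise the functions $f_k$ are strictly convex and tend to zero uniformly on $[-1,1]$. The vertical chords over this interval eventually have length at least $1$.

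By (O1), $[-1,1]$ splits into a bounded number of points and open intervals with the following properties. On each interval $f_k$ is $C^5$ and $f_k''>0$. Furthermore, $g_k:=f_k'''/f_k''$ either satisfies $|g_k|\le1$ throughout, or satisfies $|g_k|>1$ throughout with $r_k:=1/g_k$ convex or concave. Along a subsequence, the same alternative holds on a common open interval $I_0$.

In the second alternative we may assume that $r_k$ converges locally uniformly. If its limit is zero, then $r_k'\to0$ locally uniformly as well [11, Ths. 10.9, 25.7]. If its limit is not zero, then $(g_k)$ is eventually bounded on a subinterval. After shrinking $I_0$ and fixing $x_k:=x_0\in I_0$, two cases remain.

(α) The functions $g_k$ are uniformly bounded on $I_0$. Take $h_k:=1$. The functions $\log\psi_k''$ vanish at $0$ and are uniformly Lipschitz near $0$, so a subsequence converges uniformly there.

(β) Both $r_k$ and $r_k'$ tend to zero uniformly on $I_0$. Take $h_k:=r_k(x_0)$. Then
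$$(\log\psi_k'')'(x)=\frac{r_k(x_0)}{r_k(x_0+h_kx)}\to1$$
locally uniformly on $\mathbb R$, so $\psi_k''\to\exp$.

In both cases, for a small fixed $x>0$,
$$\lambda_k\big(\psi_k(x)+\psi_k(-x)\big)=f_k(x_0+h_kx)+f_k(x_0-h_kx)-2f_k(x_0)\to0,$$
while the factor in parentheses has a positive limit. Hence $\lambda_k\to0$, and Proposition 12 applies.

In case (β) we obtain $\psi(x)=\exp(x)-1-x$, and so $G_1^+\in\mathcal S(K)$ by (7). In case (α), $\psi$ is strictly convex near $0$, so $E(\psi)$ is not polyhedral. Also $\operatorname{dom}\psi$ is bounded, so $E(\psi)$ has two different supporting planes at $(0,1,0)$. A compact base of $E(\psi)$ is then the required $D$.

*Step 3: a body $D$ as in Step 2 yields $G_p$ or $G_p^+$.*

By (O2) and (O1), the boundary of $D$ consists of finitely many segments and strictly convex arcs, the arcs being smooth except possibly at their ends. There is at least one such arc, and so some arc ends at a corner or at the end of a segment.

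Choose affine coordinates with this point as origin, so that the arc begins as the graph of $f$ on $[0,a]$, where $f(0)=f'(0+)=0$, $f\in C^4(0,a)$ and $f''>0$. We may arrange one of two situations:

- *Corner case:* the tangent cone of $D$ at $0$ is $\mathbb R^2_+$.
- *Smooth case:* the tangent cone is $\{y\ge0\}$, and $[-a,0]\times\{0\}\subset D$.

In both cases $(x,x)\in D$ for small $x>0$, so the vertical chord over $x$ has length at least $x/2$.

The limit of $xf''(x)$ at $0+$ exists, and it is zero because $f''$ is integrable. Put $q:=\lim_{x\downarrow0}xf'''(x)/f''(x)$. By l'Hôpital's rule,
$$xf''(x)/f'(x)\to1+q,\tag{8}$$
and so $q\in[-1,\infty]$. We apply Proposition 12 with $D_k:=D$, $x_k\downarrow0$ and $0<h_k\le x_k$. Its condition (ii) holds because $\lambda_k=o(x_k)$.

If $q=\infty$, then $r:=f''/f'''$ is positive near $0$ and $r(x)/x\to0$. Since $r'$ has a limit at $0+$, this limit is zero. With $h_k:=r(x_k)$, the computation in case (β) gives $G_1^+\in\mathcal S(K)$.

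If $q<\infty$, take $h_k:=x_k$. Then $(\log\psi_k'')'(x)\to q/(1+x)$ locally uniformly on $(-1,\infty)$, so $\psi''(x)=(1+x)^q$ there. With $p:=q+2$, the function $\psi$ is, on this interval, an affine function plus a positive multiple of $\varphi_p(1+x)$.

In the corner case, $\psi=\infty$ on $(-\infty,-1)$. The same is true whenever $q=-1$, because then $\psi'(-1+)=-\infty$. In these cases $E(\psi)\cong G_p$.

There remains the smooth case with $q>-1$. Here $\psi_k$ is affine on $[-1-a/x_k,-1]$, and by (8) its slope is
$$-\frac{f'(x_k)}{x_kf''(x_k)}\to-\frac1{1+q}=\psi'(-1+).$$
So $\psi_k$ converges locally uniformly on $\mathbb R$ to an affine function plus a positive multiple of $(1+x)_+^p$. By (7), $G_{p/(p-1)}^+\in\mathcal S(K)$. □

**Proof of Theorem 1.** Propositions 5–7 give (d)⇒(b)⇒(a) and (d)⇒(c). Assume that (d) fails. By Proposition 13, some limit $L$ has a section $C=J^{-1}(L)$ such that $C$ or $C^+$ is $G_p$.

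*Failure of* (a). Use coordinates $(x,y,z)$ on $G_p$. The point $u:=(0,1,0)$ lies in the different exposed faces given by $x=0$ and by $z=0$. The cone
$$G_p+\mathbb Ru=\{x\ge0,\ z>0\}\cup\mathbb Ru$$
is not closed. So $G_p$ does not have (Π).

On the other hand, (Π) passes from $L$ to $C$. Indeed, exposing functionals extend to $L$, and $C+\mathbb Rw=J^{-1}(L+\mathbb RJw)$. It also passes from $L^+$ to $C^+=J^*(L^+)$. Indeed, different exposed faces of $C^+$ have different exposed preimages in $L^+$, and $C^++\mathbb RJ^*w^*=J^*(L^++\mathbb Rw^*)$. Hence $L$ or $L^+$ fails (Π). Theorem 2, applied to $K$ and $K^+$, shows that (a) fails.

*The lower bounds and the failure of* (c). By Proposition 8, it suffices to treat $G_p$. The obstruction is a lack of strict complementarity, a known cause of slow convergence of interior point methods [9]. Consider the problem
$$\min\ y+z\quad\text{s.t.}\quad y=1,\quad(x,y,z)\in G_p.$$
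It has interior feasible points, and $(0,1,1)\in\operatorname{int}G_p^+$. Its feasible set is described by $z\ge0$ and $0\le x\le\omega(z)$. Here $\omega(z)=z^{1-1/p}$ for $p>1$. For $p=1$, $\omega$ is the inverse of $x\mapsto x\exp(-1/x)$, and so it is comparable to $1/(1+\log(1/z))$ on $(0,1]$. In either case there is $\Lambda>1$ with
$$\omega(\mu/\Lambda)\ge4\beta\,\omega(\mu)/\Lambda\qquad\forall\mu\in(0,1].\tag{9}$$

Let $((x,1,z),w^*)$ be a $\beta$-central pair of gap $\mu$. Weak duality gives $z\le\mu$. By (1), the feasible point $w':=(\omega(\mu),1,\mu)$ satisfies $\langle w',w^*\rangle\le2\mu$. Testing (2) with $w'$ and the first coordinate functional, we obtain
$$\omega(\mu)/(2\beta)\le x\le\omega(\mu).\tag{10}$$

Suppose that the gaps on one $\beta$-central segment cover $[\mu_1,\mu_0]\subset(0,1]$, where $\mu_1<\mu_0$. Along it, $x$ is a nonnegative affine function of the gap. Hence $x(\mu)\le x(\mu_1)+(\mu/\mu_0)x(\mu_0)$, and (10) gives
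$$\omega(\mu)\le2\beta\Big(\omega(\mu_1)+\frac{\mu}{\mu_0}\,\omega(\mu_0)\Big)\qquad\forall\mu\in[\mu_1,\mu_0].$$
If $\mu_1\le\mu_0/\Lambda$, take $\mu:=\mu_0/\Lambda$ and use (9) to get $\omega(\mu_1)\ge\omega(\mu_0)/\Lambda$. If $\mu_1>\mu_0/\Lambda$, the same inequality follows from (9) and the monotonicity of $\omega$. Consequently,
$$N_K(\beta,\varepsilon)\ge\frac{\log(\omega(1)/\omega(\varepsilon))}{\log\Lambda}.$$
The right side has order $\log(1/\varepsilon)$ for $p>1$, and order $\log\log(1/\varepsilon)$ for $p=1$. If $K$ is semialgebraic, then so is $G_p$ by (O2), which excludes $p=1$. □

## 6 Counter-examples

We first show that (B) need not be stable. The cone $K_D$ of [17] has (B), while its dual has a nonpolyhedral nontrivial face. By Theorem 2, (B) is not stable for it.

Even smoothness together with strict convexity does not suffice. Consider the cone over
$$\{(x,y,z)\in\mathbb R^3\mid x_+^2+(-x)_+^4+y^2+z^2\le1\}.$$
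Its nontrivial faces are rays, so it has (B). The maps $(x,y)\mapsto(kx,k^2(y+1))$ send the section $z=0$ to sets converging to the epigraph of $x_+^2/2$. By Propositions 3 and 4, the cone is not hyperbolic. It is semialgebraic and not polyhedral, so all the conditions of Theorem 1 fail.

Next, the last assertion of Theorem 2 has no converse. Let
$$W:=\{x\in\mathbb R^3_+\times\mathbb R\mid|x_4|\le(x_1x_2x_3)^{1/3}\}.$$
The dual cone is described in the same way, with a factor $3$ on the right side. The boundary of $W$ lies in the hypersurfaces $x_4^3=\pm x_1x_2x_3$, which contain no open piece of a hyperplane. So the nontrivial faces of $W$ and $W^+$ have dimension at most $2$, and are polyhedral. The problem
$$\min\ x_2\quad\text{s.t.}\quad x_2+x_4=1,\quad x_3=0,\quad x\in W$$
has value $1$. Its dual maximizes $\sigma$ subject to $(0,1-\sigma,\lambda,-\sigma)\in W^+$, and has value $0$.

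Thus Problem 7 of [17] has a negative answer. A positive answer is stated in the preprint [7, Th. 5]. The argument there applies the formula for the dual of an intersection of closed cones to a cone of feasible directions, which need not be closed.

Finally, (a)⇒(d) fails without definability. Let
$$D:=\operatorname{conv}\{(j,|j|^2)\mid j\in\mathbb Z^2\}\subset\mathbb R^2\times\mathbb R,\qquad K:=\widehat D.$$
The set $D$ is the epigraph of a function $g$ which is affine on each lattice square and satisfies $|x|^2\le g(x)\le|x|^2+1/2$. So $K$ is neither polyhedral nor hyperbolic. It is locally polyhedral outside the ray through $(0,0,1,0)$, and this ray lies in only one nontrivial exposed face. Hence $K$ has (Π).

Let $L=\lim T_kK$ be a limit, take $e\in\operatorname{int}L$, and put $e_k:=T_k^{-1}e$. The maps $(x,y)\mapsto(x+j,\ y+2j\cdot x+|j|^2)$ preserve $D$, so we may assume that $e_k=(x_k,y_k,1)$ with $x_k\in[0,1]^2$. Along a subsequence, one of three cases occurs.

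- $y_k\to\infty$. The maps $(x,y,z)\mapsto(x/\sqrt{y_k},y/y_k,z)$ send $(K,e_k)$ to pairs converging to a Lorentz cone and one of its interior points. By (U), $L$ is a Lorentz cone.
- $e_k$ converges to a point of $\operatorname{int}K$. By (U), $L\cong K$.
- $e_k$ converges to a boundary point, whose smallest face we denote by $F$. Near $F\setminus\{0\}$, the cone $K$ coincides with a polyhedral cone $P\subset K$. For $w\in\operatorname{int}L$ there is $c$ such that $e_k/c\le T_k^{-1}w\le c\,e_k$ for large $k$. So $(T_k^{-1}w)$ is bounded, with all cluster points in $F\setminus\{0\}$, and $w\in T_kP$ for large $k$. Hence $L=\lim T_kP$ is polyhedral.

In every case $L$ has (Π). By Theorem 2, (B) is stable for $K$.

This example leads to the following question.

**Problem 14** Which regular cones, not necessarily definable, satisfy condition (b) of Theorem 1, and which satisfy condition (c)?
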